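# Asymptotically error-free stochastic resonance in a neuron with depressing synapses and an adaptive threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Background activity can help a neuron detect a subthreshold stimulus, but the extra hits ordinarily come with false alarms. We show that synaptic depression can remove this cost. We consider an integrate-and-fire neuron whose threshold follows its mean input. It receives $N$ excitatory Poisson trains through instantaneous synapses and must detect a stimulus within a fixed time window. No mean-field or diffusion approximation is made.

For static synapses we prove error bounds valid for all weights and rates. In particular, as the stimulus becomes weak, the hit probability exceeds the false-alarm probability by at most $1/2+o(1)$. For deterministic depressing synapses, with or without facilitation, we find an explicit band of presynaptic rates in which these probabilities tend to one and zero as the synapses become many or strong. The rates in the band diverge in this limit.

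For fixed subthreshold synaptic strength and $N\to\infty$, we determine the resonance curve at all rates away from the two edges of the band. It consists of a classical resonance at rates of order $1/N$ and a rectangular, error-free resonance at rates of order $\sqrt{N\log N}$. The latter disappears if the synapses are static or the threshold is fixed. This proves, in that limit, the double resonance proposed by Mejias and Torres. It also shows that the second resonance differs from its mean-field description in both position and nature.

## 1 Introduction

In stochastic resonance (SR), a nonlinear system responds best to a weak signal when some noise is present [1]. In a neuron, fluctuations carry the potential across the gap that the signal leaves to the threshold. The simplest measure of the effect is the probability of detecting a stimulus in a limited time [2]. Fluctuations that usually close the gap with the stimulus will sometimes close it without the stimulus. It is therefore natural to ask how reliable detection by SR can be.

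The noise of a central neuron arrives through synapses that depress and facilitate [3]. Depression makes the input variance a non-monotonic function of the presynaptic rate [4]. Yasuda et al. [5] observed SR in the human blink reflex without a significant rise in baseline responses. They called this error-free and modelled it with depressing synapses and a fixed threshold.

Mejias and Torres [6] let the threshold adapt to the mean input, so that only fluctuations can cause spikes. Their simulations and mean-field theory showed two resonances, which they attributed to the joint action of adaptation and depression (see also [7]). That theory replaces each dynamic synapse by a static one whose strength depends on the rate. Within it, plasticity changes the rates at which detection is good, but cannot improve on suitably chosen static synapses.

In this work we analyse the spiking model directly, for instantaneous excitatory synapses, and find that plasticity does improve detection. We first prove error bounds that no choice of static synapses can overcome. We then show that, at high rates, depression confines the potential under a sharp envelope that is approached again and again. The envelope acts as a noiseless bias which adaptation does not cancel, and detection becomes error-free in the limit of many or strong synapses. Finally, we obtain the resonance curve of a large network and give sufficient conditions for the effect to survive in more detailed models. Proofs are in the appendix.

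## 2 The model

Time is measured in units of the membrane time constant $\tau_m$. The inputs $n_1,\dots,n_N$ are independent Poisson trains of rate $f$. Synapse $i$ has a fraction $x_i$ of available resources and a release fraction $u_i$, which obey [3]

$$
\begin{aligned}
dx_i&=\frac{1-x_i}{\tau_{rec}}\,dt-\rho_i(dt),\qquad \rho_i(dt)=u_i(t^-)\,x_i(t^-)\,n_i(dt),\\
du_i&=\frac{U-u_i}{\tau_{fac}}\,dt+U\,[1-u_i(t^-)]\,n_i(dt),
\end{aligned}\tag{1}
$$

with $0<U\le1$. The value $\tau_{fac}=0$ means $u_i\equiv U$, and $\tau_{rec}=0$ means $x_i\equiv1$. The synapses are static when both constants vanish.

The membrane potential obeys

$$dV=[-V+S(t)]\,dt+J\sum_i\rho_i(dt).\tag{2}$$

When $V$ exceeds $\theta$, the neuron fires and $V$ is held at $0$ for a time $\tau_{ref}>0$. If $\mu$ is the mean synaptic input per unit time, the adapted threshold is

$$\theta=\max(\theta_m,\ \mu+\delta),\qquad \theta_m\ge\delta>0.\tag{3}$$

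This is the main model of [6] in the limit of brief synaptic currents, $\tau_{in}\to0$, with $J=R_{in}A_{SE}\tau_{in}/\tau_m$ held fixed.

Write $\mathcal Kw(t)=\int_{-\infty}^te^{-(t-t')}w(t')\,dt'$, and use the same notation for measures. The stimulus vanishes for $t<0$. On a window $[0,T]$, with $T>\tau_{ref}$, it satisfies $0\le S\le d_s<\delta$. It produces the depolarization $s=\mathcal KS$, whose maximum $d=\max_{[0,T]}s$ is assumed positive. Thus $0<d<\delta$.

Before the stimulus, the neuron is jointly stationary with its input, and its past is independent of future input. The results hold for every such state and do not depend on how exact ties $V=\theta$ are resolved.

Let $P_1$ and $P_0$ be the probabilities of at least one spike in $(0,T]$, with and without the stimulus. We measure detection by

$$\Delta=P_1-P_0 .\tag{4}$$

If the stimulus is present in half of the trials, $\Delta/4$ is the covariance between stimulus and response. It is the single-trial counterpart of the cross-correlation used in [6]. We call detection *asymptotically error-free* if $\Delta\to1$.

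Finally, let

$$Y=J\sum_i\mathcal K\rho_i-\mu$$

be the fluctuation of the potential in the absence of stimulus and resets. From now on, $V$ and $V^S$ denote the unstimulated and stimulated potentials under the same input. Resets only lower the potential, so

$$V\le\mu+Y,\qquad V^S\le\mu+Y+s.\tag{5}$$

## 3 Results

We begin with static synapses, for which we allow any compound Poisson input with positive jumps. This covers any number of excitatory synapses with arbitrary weights and rates, including independent release failures and random amplitudes.

**Theorem 1 (limits of static synapses).** *Let the input be compound Poisson with positive jumps and mean $0<\mu<\infty$, and let $\theta\ge\mu+\delta$.*

*(a) For every decision rule based on the spike train up to time $T$, the miss and false-alarm probabilities add up to at least*

$$2\cdot10^{-5}\,\frac{e^{-T}}{1+T}.$$

*This remains true if the synaptic currents decay exponentially with any common time constant.*

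*(b) For instantaneous synapses, if $\eta=d(1+e^T)<\delta$, then*

$$P_0\ge\frac{P_1^2}{2}-\frac{\eta}{\delta-\eta},\qquad\text{and hence}\qquad \Delta\le\frac12+\frac{\eta}{\delta-\eta}.$$

By (a), the error cannot decay at an exponential rate greater than $1/\tau_m$, however the synapses are tuned. By (b), a neuron that almost always responds to a very weak stimulus also fires in about half of the blank trials, or more.

Now let $\tau_{rec}>0$. Whatever a depressing synapse releases is taken from its own store: $\rho_i=(1-x_i)\,dt/\tau_{rec}-dx_i$. Integration by parts gives

$$\mathcal K\rho_i=(1-x_i)-(1-\tau_{rec}^{-1})\,\mathcal K(1-x_i),$$

and therefore

$$Y=X-(1-\tau_{rec}^{-1})\,\mathcal KX,\qquad X=J\sum_i(\mathbb Ex_i-x_i).\tag{6}$$

The term $X$ reaches the potential without being filtered by the membrane. At high rates it fluctuates on the short time scale $1/f$, and $\mathcal KX$ averages out.

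One case can be solved at once. Take $N=U=\tau_{rec}=1$ and $\theta_m=\delta$. Then $\mu+Y=J(1-x)$, which never exceeds $J$ and returns exactly to $J$ at every presynaptic spike. This ceiling lies $b_0=J/(1+f)$ above the mean. For $b_0<\delta$ and a step stimulus,

$$P_0=0,\qquad P_1=1-\exp\big(-f\,|\{t\in[0,T]:s(t)>\delta-b_0\}|\big).\tag{7}$$

As $b_0$ increases to $\delta$, $P_1$ tends to $1-e^{-fT}$, however weak the step. With $\tau_m=\tau_{rec}=20$ ms, a rate of 50 Hz and a window of 100 ms, tuning $J$ gives more than 99% hits and no false alarms.

A sharp envelope appears without these special choices. Put $u_*=U$ if $\tau_{fac}=0$ and $u_*=1$ if $\tau_{fac}>0$. Let $q=1-u_*$ and $v=1/(1-q^2)$. With the convention $0^0=1$, define

$$I(a)=\sup_{\beta\ge0}\Big\{a\beta-\sum_{k\ge0}\big[\beta q^k-\log(1+\beta q^k)\big]\Big\}.$$

This is a convex increasing bijection from $[0,1/u_*)$ onto $[0,\infty)$. Its inverse $g$ satisfies $g(t)\sim\sqrt{2vt}$ as $t\to0$ and $g(t)\to1/u_*$ as $t\to\infty$. The height of the envelope is

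$$b=\frac{JN}{f\,\tau_{rec}}\;g\!\left(\frac{\log f}{N}\right).\tag{8}$$

**Theorem 2 (envelope law).** *Fix $U$, $\tau_{rec}>0$, $\tau_{fac}\ge0$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all sufficiently large $f$ and all $N$ and $J$,*

$$\mathbb P\Big(\sup_{[0,1]}Y>(1+\varepsilon)b\Big)\le f^{-c}.$$

*For every fixed interval $B$ of positive length, $\mathbb P(\sup_BY>(1-\varepsilon)b)\to1$ as $f\to\infty$, uniformly in $N$ and $J$.*

To a threshold, this noise looks like a constant depolarization $b$. Its mean is zero, so adaptation leaves it in place.

**Theorem 3 (error-free resonance).** *Let $\tau_{rec}>0$. Fix the stimulus and all parameters except $N$, $J$ and $f$. Suppose that $f\to\infty$, that $J$ stays bounded away from zero, and that $b\to b_*<\delta$. Then $P_0\to0$, and*

$$P_1\to1\ \text{ if } b_*>\delta-d,\qquad P_1\to0\ \text{ if } b_*<\delta-d.$$

*In the first case, the first evoked spike time converges in probability to $t_*=\inf\{t:s(t)>\delta-b_*\}$, provided $s<\delta-b_*$ before $t_*$. For each $b_*\in(0,\delta)$, rates with $f\to\infty$ and $b=b_*$ exist whenever $J\sqrt N\to\infty$.*

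The stimulus may be any fixed one, however weak, and the window does not grow. For a step stimulus, $t_*$ determines the amplitude, so a single spike also measures the stimulus. For fixed $N$ and large $J$, the band of good rates runs asymptotically from $JN/(u_*\tau_{rec}\delta)$ to $JN/(u_*\tau_{rec}(\delta-d))$.

We now turn to the whole resonance curve. Let $\Delta_{st}(\lambda)$ be the value of $\Delta$ for static synapses of strength $JU$ and total input rate $\lambda$, with the threshold (3). Put

$$\kappa=\frac{J}{\tau_{rec}\sqrt{u_*(2-u_*)}},\qquad \phi=\frac{f}{\sqrt{N\log N}}.$$

**Theorem 4 (the two resonances).** *Let $\tau_{rec}>0$ and $JU+d_s<\theta_m$. Fix the stimulus and all parameters except $N$ and $f$. As $N\to\infty$,*

$$\Delta=\Delta_{st}(Nf)+\mathbf 1\Big\{\frac{\kappa}{\delta}<\phi<\frac{\kappa}{\delta-d}\Big\}+o(1),\tag{9}$$

*uniformly over all $f>0$ for which $\phi$ avoids a fixed neighbourhood of the two endpoints. The function $\Delta_{st}$ is continuous and positive on $(0,\infty)$, and tends to zero at $0$ and at $\infty$.*

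*If the synapses are static, or if the threshold is fixed at $\theta_m$, then $\Delta\to0$ whenever $N\to\infty$ and $Nf\to\infty$. The second resonance is then absent.*

Detection thus occurs in two separated ranges of rates. The first resonance is subject to Theorem 1. The second has height one.

The mean-field variance at high rates is proportional to $NJ^2/(f\tau_{rec}^2)$. Matching it to $\delta^2$, as in [6], places the second resonance at $f$ of order $N/\tau_{rec}^2$. By Theorem 3, a neuron with many inputs is silent there. The true position is of order $\sqrt{N\log N}/\tau_{rec}$.

Facilitation also acts differently from what was seen at $N=200$ in [6]. In the limit, it leaves the first resonance unchanged and multiplies the position of the second by $\sqrt{U(2-U)}$.

Three features considered in [6] are absent from (1)–(3). Each can be restored under a quantitative condition.

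**Proposition 5.** *The conclusion $P_0\to0$, $P_1\to1$ of Theorem 3 survives each of the following changes, made one at a time.*

*(a) The synapses follow the three-state model of [3, 6] with inactivation time $\tau_{in}$, and $JNf\tau_{in}\to0$.*

*(b) Each synapse has $M$ stochastic release sites of strength $J/M$, and $J^2N\log f/M\to0$.*

*(c) The threshold is $\max(\theta_m,\vartheta)$, where $\tau_\theta\,d\vartheta=(\delta-\vartheta)\,dt+J\sum_i\rho_i(dt)$ with fixed $\tau_\theta>1$, and $b$ is replaced by $(1-1/\tau_\theta)\,b$.*

## 4 Conclusions

In this model, SR with static excitatory synapses has an error that no tuning can remove, whereas depression can make the error arbitrarily small. For a large network this happens at the second of the two resonances proposed in [6]. Any approximation that treats successive releases as independent Poisson events falls under Theorem 1 and must miss the effect.

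Several ingredients have precedents. Depression is known to decorrelate release and to suppress its low-frequency power [8, 9, 10], and (6) is a pathwise counterpart of that fact. The limiting resource variable in the appendix also arises in congestion control [11]. The balance defining (8) is the one behind the Erdős–Rényi law [12]. A fast deterministic carrier can assist detection, as in vibrational resonance [13], and here the synapses produce the equivalent of such a carrier from Poisson input. Recent rigorous work on large networks with short-term plasticity [14] concerns mean-field dynamics and their stability. We know of no earlier proof of the separation between Theorems 1 and 3, or of a double resonance in this spiking model.

The results have limitations. Apart from (7), the error-free statements require presynaptic rates large compared with $1/\tau_m$, which may exceed physiological values. The conditions in Proposition 5 are only sufficient, and they do not cover fixed $\tau_{in}$ or fixed $M$. We have treated single-trial detection rather than the long-time correlation with a periodic signal, and we have not counted the local maxima within $\Delta_{st}$.

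The results suggest recording hits and false alarms separately at the two resonances, since that is where they differ. The smallest error attainable with a given synaptic time constant and a given number of release sites remains open.

## Appendix: Derivation of the results

The positive constants $c,C$ may depend on fixed parameters, but not on those being varied. Besides elementary inequalities and the Berry–Esseen theorem, we use three standard facts.

* **Large deviations** [15]. Consider the mean of $N$ i.i.d. centred variables with variance $v$, Cramér transform $I$ and finite exponential moments near zero. It exceeds $a>0$ with probability at most $e^{-NI(a)}$. This probability is $e^{-N(I(a)+o(1))}$ for fixed $a$ below the essential supremum. It is $e^{-(1+o(1))Na^2/(2v)}$ if $a\to0$ and $Na^2\to\infty$.
* **Kunita's inequality** [16]. For independent unit-rate Poisson processes $n_i$, predictable $H_i$ and $p\ge2$,
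$$\mathbb E\sup_{r\le h}\Big|\sum_i\int_0^rH_i\,(dn_i-dr')\Big|^p\le C_p\,\mathbb E\Big[\Big(\sum_i\int_0^hH_i^2\Big)^{p/2}+\sum_i\int_0^h|H_i|^p\Big].$$
* **Harris's inequality** [17]. Two decreasing events of a Poisson process are nonnegatively correlated.

### A.1 Static synapses: proof of Theorem 1

Let $\Lambda(dx)$ be the rate of input jumps of size $x$, so that $\mu=\int x\,\Lambda(dx)$.

**Part (a).** With $\chi(z)=e^{-z}-1+z$, we have

$$\psi(\beta):=\log\mathbb Ee^{-\beta Y(0)}=\int_0^\infty\!\!\int\chi(\beta xe^{-t})\,\Lambda(dx)\,dt .$$

Choose $\beta>0$ with $\psi(\beta)=1$. Since $\chi(z)/z^2$ decreases, $\psi(2\beta)\le4$. The Paley–Zygmund inequality applied to $e^{-\beta Y(0)}$ gives

$$\mathbb P\big(-\beta Y(0)>\tfrac12\big)\ge(e-\sqrt e)^2e^{-4}>\tfrac1{50}.\tag{10}$$

The process $e^tY(t)$ is a martingale. Let $\sigma=\inf\{t\ge0:Y(t)>0\}$ and $p=\mathbb P(\sigma>T)$. Since $Y(\sigma)\ge0$, optional stopping on $\{Y(0)\le0\}$ gives

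$$\tfrac1{100}\le\mathbb E[-\beta Y(0);\,Y(0)\le0]\le e^T\,\mathbb E[-\beta Y(T);\,\sigma>T]\le e^T\,p\log(e/p).$$

The last step is Jensen's inequality conditional on $\sigma>T$, together with $\mathbb Ee^{-\beta Y(T)}=e$. The function $p\log(e/p)$ increases on $(0,1]$, and substitution shows that

$$p\ge10^{-3}e^{-T}/(1+T).$$

On $\{\sigma>T\}$, neither neuron fires in the window, by (5). Their spike trains up to $T$ are then identical, so the two error probabilities of any rule add up to at least $p$.

With a synaptic time constant $\tau_{in}$, $Y$ is replaced by the stationary solution of $\tau_{in}\tilde Y'=Y-\tilde Y$. It stays nonpositive on $[0,T]$ if $\tilde Y(0)\le0$ and $\sigma>T$. The proof of (10) applies to $\tilde Y(0)$, since it only uses that the kernel is nonnegative. Both events are decreasing, so their intersection has probability at least $p/50$.

**Part (b).** We first show that the stationary law $\pi$ of $V$ satisfies

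$$\pi((a_1,a_2])\le\frac{a_2-a_1}{a_1-\mu}\qquad(\mu<a_1<a_2\le\theta).\tag{11}$$

Jumps cross a level $a>0$ upward at rate at most

$$\Phi(a)=\int\pi((a-x,a])\,\Lambda(dx),$$

which is right-continuous in $a$. By stationarity, $\Phi(a)$ also bounds the rate of continuous downward crossings, which occur at speed $a$. Hence $\pi$ has a density on $(0,\theta]$, bounded by $\Phi(a)/a$.

We now use Riesz's rising-sun argument. If (11) fails, choose $m$ strictly between $1/(a_1-\mu)$ and $\pi((a_1,a_2])/(a_2-a_1)$. Put $H(a)=\pi((-\infty,a])-ma$. Then $H(a_1)<H(a_2)$, and $H(a_1)<H(a)$ for all $a\le\mu$. So $H$ attains its minimum over $(-\infty,a_2]$ at some $a_*\in(\mu,a_2)$.

Minimality gives $\pi((a_*-x,a_*])\le mx$ for every $x>0$. Thus $\Phi(a_*)\le m\mu<ma_*$, and $H$ decreases strictly just to the right of $a_*$. This contradiction proves (11). In particular,

$$\mathbb P(V(0)\ge\theta-\eta)\le\alpha:=\eta/(\delta-\eta).$$

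Call $t$ a *visit* if $V(t)\ge\theta-d$, counting the value reached before a reset. Let $A$ be the first visit in $[0,\infty)$, and let $F(t)=\mathbb P(A\le t)$. Until one of the two neurons fires, $V^S\le V+d$. Hence $P_1\le F(T)$.

By stationarity, $F(t+h)-F(t)$ is the probability of a visit in $(0,h]$ and none in $[-t,0]$. This decreases with $t$. Therefore $F$ is concave, and $F(t)\ge tF(T)/T$ on $[0,T]$.

Let $\mathcal G_t$ be the event that the input after time $0$ takes a potential started at $\theta-d$, without resets, above $\theta$ by time $t$. Suppose that $A\le t\le T$ and $V(0)<\theta-\eta$. The potential started at $\theta-d$ begins more than $de^T$ above $V$, so it is still more than $d$ above $V$ at time $A$. Thus $\mathbb P(\mathcal G_t)\ge F(t)-\alpha$.

The unstimulated neuron fires by time $T$ if $A\le T$ and the input after $A$ realizes $\mathcal G_{T-A}$. That input is an independent copy of the original one. Consequently

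$$
P_0\ge\int_{[0,T]}\big(F(T-t)-\alpha\big)\,dF(t)\ge\frac{F(T)}T\int_0^TF(t)\,dt-\alpha\ge\frac{F(T)^2}2-\alpha .
$$

Since $P_1\le F(T)$ and $P_1-P_1^2/2\le1/2$, both claims follow. ∎

### A.2 The envelope: proof of Theorem 2

It suffices to prove the bounds for small $\varepsilon$, with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. Put $\gamma=g(\log f/N)$. For $f\ge e$,

$$\gamma\ge g(1/N)\ge c/\sqrt N.\tag{12}$$

Use the fast time $r=ft$, in which the inputs have rate one. Define

$$\xi_i(r)=f\tau_{rec}\,x_i(r/f),\qquad G=\frac1N\sum_i(\mathbb E\xi_i-\xi_i).$$

Then $X(t)/b=G(ft)/\gamma$. Between spikes, $\xi_i$ grows at speed $1-\xi_i/(f\tau_{rec})\le1$. At a spike it is multiplied by $1-u_i$.

**Step 1: one synapse.** Look backward from a fixed time. The successive gaps $\omega_0,\omega_1,\dots$ to the earlier spikes are independent unit exponentials. Let $q_1,q_2,\dots\in[0,1-U]$ be the multipliers at those spikes, and put $\Omega_k=\omega_0+\dots+\omega_{k-1}$. Then

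$$\xi=\sum_{k\ge0}q_1\cdots q_k\int_{\Omega_k}^{\Omega_{k+1}}e^{-r/(f\tau_{rec})}\,dr\le\sum_{k\ge0}(1-U)^k\omega_k .$$

All moments of $\xi$ are therefore bounded uniformly in $f$. Replacing the exponential by $1$ changes $\xi$ by at most $(f\tau_{rec})^{-1}\sum_k(1-U)^k\omega_k\Omega_{k+1}$.

If $\tau_{fac}=0$, every $q_k$ equals $q$. If $\tau_{fac}>0$, then $1-u$ grows at speed at most $1/(f\tau_{fac})$ and is multiplied by $1-U$ at each spike. Hence $q_1\le\zeta'/(f\tau_{fac})$, where $\zeta'=\sum_{k\ge1}(1-U)^{k-1}\omega_k$. The terms with $k\ge1$ then total at most $(\zeta')^2/(f\tau_{fac})$.

In both cases,

$$\|\xi-\zeta\|_2\le C/f,\qquad \zeta(r)=\sum_{k\ge0}q^k\omega_k=\int_0^\infty q^{\,n((r-a,r])}\,da .$$

The variable $\zeta$ has mean $1/u_*$, variance $v$, essential infimum zero and no atom at zero. The Cramér transform of $\mathbb E\zeta-\zeta$ is $I$. These facts give the properties of $I$ and $g$ stated in Section 3.

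Let $\hat\zeta$ be the last integral restricted to $a\le\ell:=\log^2f$. Then

$$\|\zeta-\hat\zeta\|_2\le\int_\ell^\infty e^{-(1-q^2)a/2}\,da\le C/f.$$

Define $G_\zeta$ and $\hat G$ like $G$, using $\zeta_i$ and $\hat\zeta_i$. Independence of the synapses and (12) give, at each fixed time,

$$\|G\|_2\le C\gamma,\qquad \|G-G_\zeta\|_2+\|G-\hat G\|_2\le C\gamma/f.\tag{13}$$

Any two of these three variables thus differ by more than $\varepsilon\gamma$ with probability at most $Cf^{-2}$. Values of $\hat G$ at times at least $\ell$ apart are independent.

**Step 2: the filtered term.** Put $Z=\mathcal KX$. By (13), $|\mathbb EX(t)X(t')|$ is always at most $Cb^2$, and at most $Cb^2/f$ when $|t-t'|\ge\ell/f$. Hence $\mathbb EZ^2\le Cb^2\ell/f$. Since $Z'=X-Z$, we have $(Z^2)'\le2|ZX|$, and so

$$\mathbb E\sup_{[0,1]}Z^2\le Cb^2\sqrt{\ell/f}.\tag{14}$$

By (6), it remains to prove the theorem for $X$.

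**Step 3: the upper bound.** Cover $[0,f]$ by a grid of mesh $h=f^{-\varepsilon}$. Convexity gives $NI((1+2\varepsilon)\gamma)\ge(1+2\varepsilon)\log f$. By the Chernoff bound and (13), $G\le(1+3\varepsilon)\gamma$ at every grid point, except with probability $C(f^{-\varepsilon}+f^{\varepsilon-1})$.

Suppose that $N\le f^\varepsilon$. Each $\xi_i$ grows at speed at most one, so $G$ exceeds its value at the next grid point by at most $h$. By (12), $h=o(\gamma)$.

Suppose that $N>f^\varepsilon$. Write

$$d\xi_i=(1-x_i-u_i\xi_i)\,dr-(u_i\xi_i)(r^-)\,(dn_i-dr).$$

The drifts are independent, have mean zero by stationarity, and have bounded moments. For even $p$, their sum therefore has $L^p$ norm at most $C\sqrt N$. Kunita's inequality gives

$$\mathbb E\sup_{r\le h}|N(G(r)-G(0))|^p\le C\big[(Nh)^{p/2}+Nh\big].$$

By (12), the change in $G$ within a grid cell exceeds $\varepsilon\gamma$ with probability at most $C(h^{p/2}+N^{1-p/2})$. For large $p$ this is at most $Cf^{-3}$. Summing over the cells proves the upper bound.

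**Step 4: the lower bound.** We claim that, for large $f$ and all $N$,

$$\mathbb P\big(G_\zeta>(1-\varepsilon)\gamma\big)\ge f^{-1+\varepsilon/2}.\tag{15}$$

It is enough to check sequences along which $\log f/N\to t_0\in[0,\infty]$.

* If $t_0=0$, moderate deviations give the probability $f^{-(1-\varepsilon)^2+o(1)}$.
* If $0<t_0<\infty$, then $N\to\infty$. Cramér's theorem and $I((1-\varepsilon)g(t_0))\le(1-\varepsilon)t_0$ give at least $f^{-1+\varepsilon+o(1)}$.
* If $t_0=\infty$, then $\gamma<\mathbb E\zeta$ gives at least $\mathbb P(\zeta<\varepsilon\mathbb E\zeta)^N=f^{-o(1)}$.

This proves (15). Now sample the interval $fB$ at spacing $\ell$, which gives at least $cf/\ell$ points. At these points the events $\hat G>(1-2\varepsilon)\gamma$ are independent. By (13) and (15), each has probability at least $\frac12f^{-1+\varepsilon/2}$, so one of them occurs with probability tending to one. Also, $|G-\hat G|\le\varepsilon\gamma$ at all the sampled points, except with probability $O(1/f)$. ∎

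The proof shows that both bounds also hold for $X$. It also shows that the lower bound is attained within a deterministic set of $O(f)$ sampling times.

### A.3 Error-free detection: proof of Theorem 3

The upper bound of Theorem 2 and (5) give $P_0\to0$. They also give $P_1\to0$ when $b_*<\delta-d$.

Suppose that $\delta-d<b_*<\delta$. From (8), (12) and $g\le1/u_*$ we obtain $J\sqrt N\le Cf$ and $JN\ge cf$. Moreover, $\mu=JN(1-\mathbb Ex_i)/\tau_{rec}$ and $\mathbb Ex_i=O(1/f)$. Since $J$ is bounded below,

$$cf\le\mu\le Cf^2 .$$

In particular, $\theta=\mu+\delta$ for large $f$.

Put $L=3\log f$. Theorem 2 and a union bound show that $Y<\delta$ on $[-L,T]$ with probability tending to one. On this event the unstimulated neuron does not fire there, and it is not refractory after $-L+\tau_{ref}$.

Whenever the neuron neither fires nor is refractory, the deficit

$$R=\mu+Y-V$$

obeys $R'=-R$. At time $-L+\tau_{ref}$ it is at most $\mu+\delta$, so $0\le R\le C/f$ on $[0,T]$. Until the first evoked spike, therefore,

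$$V^S-\theta=Y+s-\delta+O(1/f).\tag{16}$$

Take a closed interval of positive length in $(0,T]$ on which $s>\delta-b_*$. By (16) and the lower bound of Theorem 2, the neuron has fired by the end of this interval with probability tending to one. Such intervals exist arbitrarily close to $t_*$. Conversely, the upper bound excludes a spike in any interval $[0,t]$ on which $s<\delta-b_*$. This proves that $P_1\to1$ and that the spike time converges.

Finally, $b$ is continuous in $f$, tends to zero as $f\to\infty$, and is at least $cJ\sqrt N/f$ for $f\ge e$. If $J\sqrt N\to\infty$, the equation $b=b_*$ therefore has a solution with $f\ge cJ\sqrt N$. ∎

### A.4 The resonance curve: proof of Theorem 4

By passing to subsequences, we may assume that $Nf\to\lambda\in[0,\infty]$ and that $\phi\to\phi_0\in[0,\infty]$, where $\phi_0$ is not an endpoint in (9). We may also assume that $f$ is bounded or tends to infinity.

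**High rates.** If $0<\phi_0<\infty$, then $\log f\sim\frac12\log N$, and (8) gives $b\to\kappa/\phi_0$. For $f\ge e$, $b$ decreases with $f$, because both $g(t)/t$ and $\log f/f$ decrease. Hence $b\to\kappa/\phi_0$ also when $\phi_0$ is $0$ or $\infty$, provided $f\to\infty$. For $\phi_0>\kappa/\delta$, Theorem 3 now shows that $\Delta$ converges to the indicator in (9).

**Intermediate rates.** Suppose that $Nf\to\infty$ and $\phi_0<\kappa/\delta$. We show that $P_0$ and $P_1$ tend to zero. Put $a=b$ if $f\to\infty$, and $a=\sqrt{Nf}$ if $f$ is bounded. We need three facts.

(i) We have $\mu\to\infty$, and $\sup_{[0,K]}|Y|/\mu\to0$ in probability for every $K$.

(ii) The ratio $\sup_{[0,T]}Y/a$ is bounded above in probability.

(iii) For some $c_0>0$, $\ \lim_{K\to\infty}\liminf_N\mathbb P(\sup_{[K,2K]}Y>\delta+c_0a)=1$.

Suppose first that $f\to\infty$. Then (ii) and (iii) follow from Theorem 2, because $\liminf b>\delta$. The supremum of $\xi_i$ on $[0,fK]$ is at most one plus its maximum at integer times. The second-moment bound on $\xi_i$ then gives $\mathbb E\sup_{[0,K]}x_i\le C/\sqrt f$. Together with (6) and $\mu\sim JN/\tau_{rec}$, this proves (i).

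Suppose next that $f$ is bounded. Stationarity of (1) gives $\mathbb Ex_i\ge1/(1+f\tau_{rec})$, so $\mu\ge cNf$. Since $\rho_i\le n_i$, we have $\mathbb EY^2\le CNf$. Also,

$$dY=-Y\,dt+Jf\sum_i\big(u_ix_i-\mathbb E[u_ix_i]\big)\,dt+d\mathcal M,$$

where $\mathcal M$ is a martingale with $\mathbb E\mathcal M(t)^2\le J^2Nft$. Independence and Doob's inequality give $\mathbb E\sup_{[0,K]}Y^2\le C_KNf$. This proves (i) and (ii).

For (iii), condition on the inputs up to an integer time $j$. Then $Y(j+1)$ is a constant plus $J\sum_iw_i$, where the variables

$$w_i=\int_{(j,j+1]}e^{-(j+1-t)}\rho_i(dt)$$

are independent. Each $w_i$ is bounded by a Poisson count of mean $f$ and vanishes with probability $e^{-f}$. It is at least $U(1-e^{-1/(2\tau_{rec})})/e$ when the first spike of the interval falls in its second half. Its variance is therefore at least $cf$, and its third absolute central moment is at most $Cf$.

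Fix $m$, and call $j$ *good* if the conditional mean of $Y(j+1)$ is at least $-ma$. By the Berry–Esseen theorem, for large $N$, a good $j$ gives $Y(j+1)>2a$ with conditional probability at least some $p_m>0$. Each $j$ fails to be good with probability at most $C/m^2$. Distinguishing whether at least half of $j=K,\dots,2K-1$ are good, we obtain

$$\mathbb P\Big(\sup_{[K,2K]}Y\le2a\Big)\le 2C/m^2+(1-p_m)^{K/2}.$$

Since $a\to\infty$, this proves (iii) with $c_0=1$.

We now use the three facts. If a refractory period ends at $t_1\in[0,K]$, then, until the next spike and for $t\le K$,

$$V(t)=\mu+Y(t)-(\mu+Y(t_1))e^{-(t-t_1)}\le\mu-\mu e^{-K}+2\sup_{[0,K]}|Y|.$$

By (i), the probability of two spikes in $[0,K]$ tends to zero. The spike count never exceeds $1+K/\tau_{ref}$, so the spontaneous firing rate has limit superior at most $1/K$. As $K$ is arbitrary, this rate tends to zero. In particular, $P_0\to0$.

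Fix $m$, and take $K>T$ with $me^{T-K}<c_0$. With probability tending to one, the unstimulated neuron does not fire in $[-\tau_{ref},2K]$. Suppose that this happens, that $\sup_{[0,T]}Y\le ma$, and that the stimulated neuron first fires at $t\le T$. Then $V(t)\ge\theta-d>\mu$, so $R(t)\le ma$. It follows that $R<c_0a$ on $[K,2K]$. Since $V\le\mu+\delta$ there, the event in (iii) fails.

Letting $N$, then $K$, then $m$ tend to infinity, (ii) and (iii) give $P_1\to0$.

The argument for bounded $f$ also applies to static synapses. Their response depends only on $Nf$, so $\Delta_{st}(\lambda)\to0$ as $\lambda\to\infty$. This proves (9) whenever $Nf\to\infty$, and also the assertion about static synapses.

**Low rates.** Suppose that $\lambda<\infty$. Since $S<\theta$, spikes occur only at input events. If $\lambda=0$, both $\Delta$ and $\Delta_{st}(Nf)$ therefore tend to zero.

Let $\lambda>0$ and fix $L$. With probability tending to one, the merged input on $[-L,T]$ can be coupled to equal a Poisson train of rate $\lambda$. The expected number of its events whose synapse was used during the preceding time $\sqrt N$ is $O(Nf^2\sqrt N)=o(1)$. With probability tending to one, all jump sizes are thus $JU+o(1)$. Also $\mu\to JU\lambda$, so the threshold converges to the threshold $\theta$ of the static neuron.

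To remove the dependence on the state at $-L$, put $k=\lfloor\theta/(JU)\rfloor+1$. There is a set of bursts of $k$ events, of positive measure, that take a resting neuron across threshold at the last event and not before, with a uniform margin. After a sufficiently long pause, such a burst makes both neurons fire at the same event, whatever their earlier states. This pattern occurs in $[-L,0]$ with probability tending to one as $L\to\infty$.

After the common reset there are finitely many comparisons with threshold. In the static neuron, almost surely none is a tie. Indeed, a single jump cannot reach threshold, because $JU+d_s<\theta_m$, and a sum of two or more jumps is strictly monotone in the arrival time of the first. The two neurons therefore have the same later spikes with probability tending to one, with or without the stimulus.

Hence $\Delta\to\Delta_{st}(\lambda)$. The same coupling shows that $\Delta_{st}$ is well defined and continuous, which completes the proof of (9).

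For positivity, consider $k$ equally spaced events. As the spacing grows, the final peak falls continuously from $kJU>\theta$ to $JU<\theta-d$. Choose a spacing that puts it in $(\theta-d/2,\theta)$. Precede the burst by a long pause, end it at a time in $(0,T)$ where $s>d/2$, and allow no further input before $T$. Only the stimulated neuron then fires in the window. Nearby patterns behave in the same way and have positive probability. A spike of the unstimulated neuron almost surely implies one of the stimulated neuron, so $\Delta_{st}>0$.

**Fixed threshold.** The proof of (i) used only $Nf\to\infty$. If a neuron does not fire in $(0,T]$, its potential at $T$ is at least

$$\mu\big(1-e^{-(T-\tau_{ref})}\big)-2\sup_{[0,T]}|Y|,$$

which tends to infinity in probability. With a fixed threshold, both $P_0$ and $P_1$ therefore tend to one. ∎

### A.5 More detailed models: proof of Proposition 5

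The argument of A.3 uses three properties of the potential without resets: its upper bound on $[-L,T]$, its lower bound at one of $O(f)$ sampling times, and $cf\le\mu\le Cf^2$. We check that they persist.

**(a)** Let $x',y,z$ be the recovered, active and inactive fractions, so that $x'+y+z=1$. A spike moves $ux'$ from $x'$ to $y$. Between spikes, $dx'/dt=z/\tau_{rec}$ and $dz/dt=y/\tau_{in}-z/\tau_{rec}$. The current is $Jy/\tau_{in}$, and

$$\mathcal K(y/\tau_{in})=z-(1-\tau_{rec}^{-1})\,\mathcal Kz .$$

In particular, $\mathcal Ky\le C\tau_{in}$ and $\mathbb Ey\le C\tau_{in}$.

Drive this synapse and (1) with the same spikes. The difference $w=x-x'$ obeys $dw/dt=(y-w)/\tau_{rec}$ between spikes and is multiplied by $1-u$ at spikes. Comparison with the equation for $z$ gives $0\le w\le\tau_{in}z/\tau_{rec}$.

Since $z=1-x+w-y$, the potential without resets changes by $-J\sum_iy_i+O(JN\tau_{in})$. Its mean changes by $O(JN\tau_{in})=o(1)$. The upper bound persists because $y_i\ge0$. The expected sum of $J\sum_iy_i$ over all the sampling times is $O(JNf\tau_{in})=o(1)$, so the lower bound persists too.

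**(b)** Each full site releases with probability $u_i$ at a spike, and each empty site refills at rate $1/\tau_{rec}$. Let $x_i'$ be the fraction of full sites. Given the spike trains, the sites are independent and $x_i'$ has mean $x_i$. Thus $\mu$ is unchanged, and $\mathbb E(x_i'-x_i)^2\le C/(fM)$.

Put $D=\sum_i(x_i'-x_i)$. Let $\mathcal M$ be the compensated total refill count divided by $M$. As in (6), the potential without resets changes by

$$J\big[-D+(1-\tau_{rec}^{-1})\,\mathcal KD+\mathcal K(d\mathcal M)\big].\tag{17}$$

The drift of $D$ is $-\sum_i(\tau_{rec}^{-1}+fu_i)(x_i'-x_i)$. This is a sum of independent centred terms, with second moment at most $CfN/M$. The jump of $x_i'-x_i$ at a spike has second moment at most $C/(fM)$. Hence both $\mathcal M$ and the martingale part of $D$ have expected quadratic variation at most $CN/M$ per unit time.

Doob's inequality gives $\mathbb E\sup D^2\le CN/(fM)$ on an interval of length $1/f$. It also gives $\mathbb E\sup(\mathcal K\,d\mathcal M)^2\le CN/M$ on a unit interval. Summing over the intervals that cover $[-L,T]$, we find that the supremum of (17) in absolute value has second moment $O(J^2N\log f/M)=o(1)$.

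**(c)** Integration by parts gives

$$\vartheta=\mu+\delta+\tau_\theta^{-1}\big[X-(\tau_\theta^{-1}-\tau_{rec}^{-1})Z_\theta\big],\qquad Z_\theta(t)=\int_{-\infty}^te^{-(t-t')/\tau_\theta}X(t')\,dt'.$$

The proof of (14) applies to $Z_\theta$. Uniformly on $[-L,T]$, and in probability,

$$\mu+Y-\vartheta=(1-\tau_\theta^{-1})X-\delta+o(1).$$

The floor $\theta_m$ can only prevent spikes. It is inactive at the successful sampling time, where $X>0$, because $\mu\to\infty$. The bounds on $X$ from A.2 now complete the argument as in A.3. ∎

## References

[1] L. Gammaitoni, P. Hänggi, P. Jung and F. Marchesoni, Rev. Mod. Phys. 70, 223 (1998).

[2] M. Stemmler, A single spike suffices: the simplest form of stochastic resonance in model neurons, Network 7, 687 (1996).

[3] M. V. Tsodyks and H. Markram, Proc. Natl. Acad. Sci. USA 94, 719 (1997); M. Tsodyks, K. Pawelzik and H. Markram, Neural Comput. 10, 821 (1998).

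[4] J. de la Rocha and N. Parga, J. Neurosci. 25, 8416 (2005).

[5] H. Yasuda, T. Miyaoka, J. Horiguchi, A. Yasuda, P. Hänggi and Y. Yamamoto, Novel class of neural stochastic resonance and error-free information transfer, Phys. Rev. Lett. 100, 118103 (2008).

[6] J. F. Mejias and J. J. Torres, Emergence of resonances in neural systems: the interplay between threshold adaptation and short-term synaptic plasticity, arXiv:0906.0756; revised version in PLoS ONE 6, e17255 (2011).

[7] J. J. Torres, J. Marro and J. F. Mejias, Can intrinsic noise induce various resonant peaks?, New J. Phys. 13, 053014 (2011).

[8] M. S. Goldman, P. Maldonado and L. F. Abbott, J. Neurosci. 22, 584 (2002).

[9] M. Merkel and B. Lindner, Phys. Rev. E 81, 041921 (2010).

[10] R. Rosenbaum, J. Rubin and B. Doiron, PLoS Comput. Biol. 8, e1002557 (2012).

[11] V. Dumas, F. Guillemin and P. Robert, Adv. Appl. Probab. 34, 85 (2002).

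[12] P. Erdős and A. Rényi, J. Analyse Math. 23, 103 (1970).

[13] P. S. Landa and P. V. E. McClintock, J. Phys. A 33, L433 (2000).

[14] Q. Cormier, E. Löcherbach and V. Schmutz, On large networks of integrate-and-fire neurons with short-term synaptic plasticity, arXiv:2607.16017.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer (1998), Sections 2.2 and 3.7.

[16] D. Applebaum, *Lévy Processes and Stochastic Calculus*, 2nd ed., Cambridge University Press (2009), Section 4.4.

[17] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press (2017), Chapter 20.
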